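# Optimal Value Inference for Reinforcement Learning with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian inference for the optimal long-run reward has relied on the recorded state being Markov. We remove this assumption. The environment is a finite partially observed Markov decision process of unknown size, and the target is the best average reward over all history-dependent policies. We construct an estimator that is asymptotically normal at the parametric rate when the system is communicating and its relative values are stable. The model need not be identifiable or observable, and action gaps may be zero or accumulate at zero. The behavior policy may be unknown and arbitrarily adaptive, subject to overlap, and one trajectory is enough. We also show that, without the stability condition, no estimator need converge at any prescribed rate.

**Keywords:** Reinforcement learning, optimal value inference, partial observability, nonregular functional, adaptive data collection.

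## 1 Introduction

The state that a decision system records is often a summary of the state that drives it. Lu et al. (2026) obtain $\sqrt{NH}$-rate inference for the optimal average reward of a finite Markov decision process (MDP) from $N$ trajectories of length $H$, allowing tied actions. Their applications reduce bike inventories to three levels per zone and an agent's conversation to one of thirty labels. Such summaries need not be Markov, and a Bellman equation fitted to them can target the wrong number. This paper asks whether Gaussian inference at the same rate survives when the state is hidden.

There are three obstacles. First, optimal actions depend on a posterior distribution that takes infinitely many values. The smallest positive action gap, which controls the smoothing bias in Lu et al., need not exist. Second, hidden-state models are unidentifiable and can have singular information. Third, an unknown behavior policy that uses the past rules out importance weighting and can prevent the information from stabilizing.

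Our main idea is to exploit the room between two time scales. Consider models at distance $\Delta$ with the same zero transition probabilities. Horizons much longer than $1/\Delta$ determine their optimal values to within $o(\Delta)$. Over horizons much shorter than $1/\Delta^2$, every policy generates nearly the same trajectory law in both. An intermediate horizon therefore linearizes the optimal value, even when optimal policies are nonunique and do not mix. The contributions are as follows.

**A first-order expansion without gaps.** We construct a bounded generalized gradient of the optimal value. A one-step correction along it has a smaller-order remainder at every model in our class, including points of nondifferentiability.

**Gaussian inference with hidden states and unknown behavior.** We prove $\sqrt{NH}$-rate asymptotic normality without knowing the number of states or the behavior policy, and without a rank or behavior-mixing condition. The variance equals an information bound when the value is differentiable and the information stabilizes.

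**Limits of the theory.** The remainder need not have a polynomial rate, even with two states. Without stable relative values, a six-state family admits no rate of estimation.

### 1.1 Related Work

**Nonregular value inference.** Luedtke and van der Laan (2016) introduced sequential one-step estimation with variance-stabilizing weights for nonunique optimal treatments, and Shi et al. (2022) developed sequential evaluation for MDPs. Our estimator follows that scheme. Whitehouse et al. (2025) and Lu et al. (2026) use softmax smoothing instead. In these works the decision-relevant state is observed.

**Off-policy evaluation under partial observability.** Hu and Wager (2023) evaluate a fixed policy under a known behavior policy, and prove a minimax rate polynomially slower than $(NH)^{-1/2}$. Their worst case may change with the sample size, whereas our theorem concerns each fixed environment. They name unknown behavior and policy learning as further problems. Uehara et al. (2023) and Zhang and Jiang (2025) obtain error bounds for given policies under rank, revealing or coverage conditions. We know of no earlier Gaussian limit for the optimal average reward of a general partially observed system.

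**Likelihood inference and adaptive data.** Bickel et al. (1998) prove normality of the likelihood estimator for hidden Markov models with nonsingular information. Gassiat and Keribin (2000) show that standard likelihood theory fails under overfitting. We borrow segment likelihoods from Rydén (1994), and comparison with a mixture likelihood from order estimation (Gassiat and Boucheron, 2003). Our recursive weights are related to online decorrelation (Deshpande et al., 2018) and adaptive weighting (Hadad et al., 2021).

**Paper organization.** Section 2 gives the model, and Section 3 expands the optimal value. Section 4 presents the estimator and the main theorem. Section 5 treats the nuisances, Section 6 gives two examples, and Section 7 discusses limitations. All proofs are in the appendix.

## 2 Problem Setup

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and outputs. A *model* with $k$ hidden states is a family $M=(M_{a,o})$ of nonnegative $k\times k$ matrices with $\sum_oM_{a,o}$ stochastic. Given the whole past, with $S_t=s$ and $A_t=a$, the pair $(O_{t+1},S_{t+1})$ equals $(o,s')$ with probability $M_{a,o}(s,s')$.

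The analyst records actions and outputs. The reward is $r(O_{t+1})$ for a known $r:\mathcal O\to[0,1]$. The controller whose best performance we seek observes its own actions and the signals $\varphi(O_t)$, where the known map $\varphi$ may be the identity. Its policy may use this entire history. Let $V_T(b)$ be the largest expected total reward in $T$ steps when $S_0\sim b$. Distributions are row vectors, and $e_s$ is the point mass at $s$.

**Assumption 1 (Communication).** The matrix $P=|\mathcal A|^{-1}\sum_{a,o}M_{a,o}$ is irreducible.

**Assumption 2 (Stable relative values).** There is $B<\infty$ such that
$$|V_T(b)-V_T(b')|\le B\|b-b'\|_1\qquad\text{for all }T,b,b',$$
both in $M$ and in all sufficiently close models with the same zero entries.

Under Assumption 2, the target $J^*(M)=\lim_TV_T(b)/T$ exists and does not depend on $b$ (Lemma A.1). The assumption follows from a forgetting condition on the controller's posterior, of the kind used by Platzman (1980) and Kara and Yüksel (2022).

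**Proposition 1.** Let $b^{(\tau)}$ be the controller's posterior for $S_\tau$ computed from the prior $b$. Suppose Assumption 1 holds and, for some $\tau\ge1$ and $\rho<1$,
$$\mathbb E^\pi_{S_0=s}\big\|b^{(\tau)}-e_s^{(\tau)}\big\|_1\le\rho\tag{1}$$
for every policy $\pi$, prior $b$ and state $s$ with $b(s)>0$. Then Assumption 2 holds.

**Remark 1.** Condition (1) holds in each of the following cases.

- The signal reveals the state. Take $\tau=1$.
- Every stationary state-feedback policy is irreducible, as Lu et al. assume, and one state has its own identifying signal. That state is visited within a bounded time with probability at least $3/4$, and the posteriors then coincide.
- Every column of every matrix $\sum_{\varphi(o)=x}M_{a,o}$ is zero or strictly positive. This follows from Birkhoff's contraction theorem, and covers every aggregation of an MDP with positive transition probabilities.

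The data are $N\ge1$ trajectories of $H$ transitions, listed one after another. Each initial state is drawn from an unknown law, independently of earlier trajectories. Put $n=NH$.

**Assumption 3 (Behavior).** Given everything generated so far, the law of the next action depends only on the recorded data and gives each action probability at least $\kappa>0$.

The behavior policy is unknown. It may depend on time, on $n$, and on all earlier records.

For a word $w=(a_0,o_1,\ldots,a_{t-1},o_t)$ of length $|w|=t$, put $M_w=M_{a_0,o_1}\cdots M_{a_{t-1},o_t}$. Let $\mu$ be the stationary law of $P$, and set
$$p_M(w)=\mu M_w\mathbf 1.$$
Models are *equivalent* if they have the same $p_M$. Since $p_M$ determines $V_T(\mu)$, equivalent models satisfying Assumptions 1 and 2 have the same $J^*$. Constants $c,C>0$ may depend on the fixed models under consideration and on $\kappa$, but not on $n$ or the behavior policy.

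## 3 First-Order Expansion of the Optimal Value

Call a compact set $\mathcal B$ of $k$-state models *admissible* if its members have the same zero entries and satisfy Assumptions 1 and 2 with a common $B$. We use the Euclidean norm and inner product on arrays.

**Theorem 1 (Expansion without gaps).** For every admissible $\mathcal B$, there is a bounded Borel map $G$ on $\mathcal B$ such that
$$J^*(M')\ge J^*(M)+\langle G(M),M'-M\rangle-C|M'-M|^{4/3},\qquad M,M'\in\mathcal B.\tag{2}$$
In particular, $J^*$ is Lipschitz on $\mathcal B$. For every $M_0\in\mathcal B$, as $M\to M_0$ in $\mathcal B$,
$$J^*(M)+\langle G(M),M_0-M\rangle-J^*(M_0)=o(|M-M_0|).\tag{3}$$

The array $G(M)$ is a long-run average of state-action indicators multiplied by continuation values. It need not converge as $M\to M_0$. Property (3) is a form of semismoothness (Mifflin, 1977), and the passage from (2) to (3) parallels Spingarn (1981).

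## 4 Inference for the Optimal Value

### 4.1 Identifiable Charts and Adjoint Weights

A *chart* consists of closed cubes $D\subset\operatorname{int}D^+\subset\mathbb R^d$ and a $C^3$ map $\theta\mapsto M_\theta$ from a neighborhood of $D^+$ into an admissible set of $k$-state models. Writing $p_\theta=p_{M_\theta}$, we require the coordinates of $\theta$ to be $d$ specified entries of $(p_\theta(w))_{|w|=2k}$. We allow $d=0$.

**Proposition 2.** There is a countable list of charts such that every model satisfying Assumptions 1 and 2 is equivalent to $M_\theta$ for some chart and some $\theta\in D$. Within each chart, the smallest number of states of an equivalent communicating model is constant.

Fix such a list. In a chart, write $J(\theta)=J^*(M_\theta)$ and $g(\theta)=(\partial M_\theta/\partial\theta)^\top G(M_\theta)$.

Let $\ell=\lceil\log^2n\rceil$, $m=\ell^2$ and $K=\lceil\log n\rceil$. Cut each trajectory into *segments* of length $m$. The first $\ell$ transitions of a segment $W_i$ form its *lead-in* $W_i^-$. Its conditional log-likelihood is
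$$f_i(\theta)=\log p_\theta(W_i)-\log p_\theta(W_i^-),$$
set to $-\infty$ if $p_\theta(W_i)=0$. The behavior probabilities do not enter. Group the segments in order into equal batches $0,\ldots,K$, discarding leftovers. Let $n_0$ be the number of transitions per batch.

Section 5 selects a chart from batch $0$ and defines pilot estimates $\widehat\theta_j$ from batches before $j$. For $1\le j\le K$, put $g_j=g(\widehat\theta_j)$ and
$$\widehat U_j=\frac1{n_0}\sum_{i\in\text{batch }j}\nabla f_i(\widehat\theta_j),\qquad
\widehat I_j=\frac1{n_0}\sum_{i\in\text{batch }j}\nabla f_i(\widehat\theta_j)\nabla f_i(\widehat\theta_j)^\top.$$

An orthogonal correction would use the adjoint weight $\widehat I_j^{-1}g_j$. Under adaptive behavior, that weight is correlated with $\widehat U_j$. We instead solve the adjoint equation on average, using only past batches. Fix any variance floor $\sigma_0^2>0$, set $\gamma=K^{-1/4}$, $\lambda_1=0$ and $\omega_1=1$, and define
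$$v_j=\max\{\lambda_j^\top\widehat I_j\lambda_j,\sigma_0^2\},\qquad
\lambda_{j+1}=\lambda_j+\gamma(g_j-\widehat I_j\lambda_j),\qquad
\omega_{j+1}^2=\frac{\omega_j^2+\gamma^2}{1+\gamma^2v_j},\tag{4}$$
with $\omega_j>0$. With independent standard normal variables $\zeta_j$, set
$$Y_j=J(\widehat\theta_j)+\lambda_j^\top\widehat U_j+\Big(\frac{v_j-\lambda_j^\top\widehat I_j\lambda_j}{n_0}\Big)^{1/2}\zeta_j,\qquad
\widehat J=\frac{\sum_j\omega_jY_j}{\sum_j\omega_j},\qquad
\widehat\sigma=\frac K{\sum_j\omega_j}.$$
The auxiliary noise is zero unless the estimated variance falls below the floor. It replaces a nondegeneracy assumption. If any quantity is undefined, put $(\widehat J,\widehat\sigma)=(0,1)$.

### 4.2 Theoretical Results on Inference

The *target chart* is the first chart containing a point $\theta_0\in D$ with $M_{\theta_0}$ equivalent to the true model.

**Theorem 2 (Inference with hidden states).** Fix a model satisfying Assumptions 1 and 2. Suppose Assumption 3 holds, $n\to\infty$ and $H/\log^4n\to\infty$.

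(i) With probability tending to one, $c\le\widehat\sigma\le C$, and
$$\frac{\sqrt{NH}\,(\widehat J-J^*)}{\widehat\sigma}\xrightarrow{d}N(0,1).$$
Hence $\widehat J\pm z_{1-\alpha/2}\widehat\sigma/\sqrt{NH}$ has asymptotic coverage $1-\alpha$.

(ii) Suppose also that $J$ is differentiable at $\theta_0$ and that $\max_j|\widehat I_j-I_n|\xrightarrow{p}0$ for deterministic matrices $I_n$. Then
$$\widehat\sigma^2-\max\{\nabla J(\theta_0)^\top I_n^{-1}\nabla J(\theta_0),\ \sigma_0^2\}\xrightarrow{p}0.$$

**Remark 2.** The estimator uses none of $k$, $B$ and $\kappa$. Since the behavior policy may change with $n$, part (i) holds uniformly over policies satisfying Assumption 3.

**Remark 3.** The first variance in (ii) is the Cramér–Rao variance for the segment likelihood, which retains all but a vanishing fraction of the transitions. By Proposition 2, the target chart is a submodel of the model available to an analyst who knows $k$. Since $J$ is Lipschitz, it is differentiable at almost every point of each chart.

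## 5 Nuisance Estimation

Conditioning on a lead-in is justified by the following fact, which does not use Assumption 2. Posteriors for the hidden state may never merge, but predictions of the outputs do.

For a policy on recorded histories, let $\pi(w)$ be the product of its action probabilities along $w$. Call $\pi$ *exploring* if every action probability is at least $\kappa$. Define
$$b_w=\frac{bM_w}{bM_w\mathbf 1},\qquad
\|z\|_\circ=\sup_{t,\pi}\sum_{|w|=t}\pi(w)|zM_w\mathbf 1|\le\|z\|_1.$$

**Proposition 3 (Exponential merging of predictions).** Under Assumption 1, let $W$ be a word of length $t$ generated from any prior $b$ by any exploring policy. Then $\mathbb E\|b_W-\mu_W\|_\circ\le Ce^{-ct}$.

To select a chart, let $\mathcal L(\theta)=\exp\sum_if_i(\theta)$ be its likelihood on batch $0$. Enumerate the rational points of the cubes $D$ of all charts, and let $\mathcal L^{(1)},\mathcal L^{(2)},\ldots$ be their likelihoods. Put $Q=\sum_{q\ge1}2^{-q}\mathcal L^{(q)}$, and select the first chart with
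$$\max_{\theta\in D}\mathcal L(\theta)\ge e^{-\sqrt{n_0}}Q.$$
Such a chart exists because $Q$ is an average.

Let $j^*$ be the largest power of two not exceeding $j$. The pilot $\widehat\theta_j$ maximizes the likelihood of batches $0,\ldots,j^*-1$ over $D^+$. It is updated only when $j^*$ changes.

**Theorem 3.** Under the conditions of Theorem 2, with probability tending to one the target chart is selected and $\delta_j=\widehat\theta_j-\theta_0$ satisfies $\max_j|\delta_j|\le Cn^{-1/2}\log n$. Moreover,
$$\sum_{j\le K}|\delta_j|=O_p\big(\sqrt{K/n_0}\big),\qquad
\sum_{j\le K,\ j=j^*}|\delta_j|=O_p(n_0^{-1/2}).\tag{5}$$

## 6 Two Examples

### 6.1 No Gap and No Second-Order Remainder

Take two states, two actions and Bernoulli rewards drawn independently of transitions. Only rewards are output. Action $0$ has mean reward $1/2$, leaves state $0$ unchanged, and moves state $1$ to $0$ with probability $1/2$. Action $1$ moves to state $1$. Its mean reward is $1/2+\theta$ in state $0$ and $1/4$ in state $1$, where $|\theta|\le1/4$. Condition (1) holds with $\tau=2$.

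After action $1$ and then $j$ uses of action $0$, the posterior probability of state $1$ is $2^{-j}$. Each use of action $1$ renews the system, so
$$J^*(\theta)=\frac12+\max\Big\{0,\ \sup_{j\ge0}\frac{\theta-2^{-j}(\theta+1/4)}{j+1}\Big\}.$$
At $\theta=0$, the action gaps $2^{-j}/4$ accumulate at zero. The value is $1/2$ for $\theta\le0$, while $J^*(\theta)-1/2\sim\theta/\log_2(1/\theta)$ as $\theta\downarrow0$. Its linearization error at zero is therefore not $O(|\theta|^{1+\epsilon})$ for any $\epsilon>0$.

Under uniformly random behavior, action $1$ has mean reward $(1+\theta)/3<1/2$. A one-state MDP fitted to the data thus has limiting optimal value $1/2$, which is wrong for every $\theta>0$.

### 6.2 No Rate without Stability

**Proposition 4.** There are six-state models $M_\theta$, $\theta\in(0,1)$, with common zero entries and satisfying Assumption 1, for which $J^*(\theta)=\lim_TV_T(e_0)/T$ exists and the following holds. For any sequence of sampling designs and any positive $a_n\to0$, no estimator satisfies $\widehat J_n-J^*(\theta)=O_p(a_n)$ for every $\theta$.

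## 7 Discussion

Gaussian inference for the optimal value requires neither an observed state nor an action gap. For finite-valued rewards, Theorem 2 covers every fully observed communicating MDP. It dispenses there with the signed-aggregation and behavior-mixing conditions of Lu et al.

The result has limits. Like theirs, it is pointwise in the environment. Unlike theirs, it needs finite outputs, overlap at every step and a slowly growing trajectory length. We make no computational claim: the list of charts for the full class is shown to exist, and evaluating $J$ and $g$ requires planning. When the controller observes its rewards, we do not know whether Assumption 1 alone suffices.

## Appendix A. Proofs for Section 2

The function $V_t$ is a maximum of finitely many linear functions (Smallwood and Sondik, 1973). Let $\Gamma_t$ consist of the vectors $\alpha$ with $b\alpha=V_t(b)$ on a nonempty relatively open subset of the simplex. Then $V_t(b)=\max_{\Gamma_t}b\alpha$, and $\Gamma_t$ is contained in every finite family representing $V_t$. By dynamic programming, each $\alpha\in\Gamma_t$ has the form
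$$\alpha=\sum_oM_{a,o}\big(r(o)\mathbf 1+\alpha_{\varphi(o)}\big),\qquad\alpha_x\in\Gamma_{t-1}.$$
Unrolling gives a deterministic policy with value vector $\alpha$ whose continuations all lie in the sets $\Gamma_u$. If $\alpha$ is optimal at $b$, each continuation is optimal at the corresponding posterior of $b$.

Put $\overline V_t=\max_bV_t(b)$ and $\underline V_t=\min_bV_t(b)$. Note that $V_t\le V_{t+1}\le V_t+1$.

**Lemma A.1.** Under Assumption 2, $J^*$ exists and $|V_t(b)-tJ^*|\le2B$. Every $\alpha\in\Gamma_t$ satisfies $\|\alpha-tJ^*\mathbf 1\|_\infty\le4B$.

*Proof.* The sequence $\overline V_t$ is subadditive, $\underline V_t$ is superadditive, and they differ by at most $2B$. Fekete's lemma gives $\underline V_t\le tJ^*\le\overline V_t$. Since $\alpha$ agrees with $V_t$ on an open set, its entries differ by at most $2B$. An average of those entries is a value of $V_t$. ∎

**Proof of Proposition 1.** Multiplying the positive entries of $M$ by factors in $[e^{-\epsilon},e^\epsilon]$ changes path probabilities and posteriors at time $\tau$ by factors in $[e^{-2\epsilon\tau},e^{2\epsilon\tau}]$. Thus (1) holds, with a slightly larger $\rho<1$, for all nearby models with the same zeros. Since $\sum_{u<k}P^u$ is strictly positive, there is also a common $\eta>0$ such that, for each $b$ and $s$, some $u<k$ has $(bP^u)(s)\ge\eta$.

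Fix such a model and a horizon $T$. Define
$$\beta=\max_{t\le T}\max_{\alpha\in\Gamma_t}\max_{s,s'}|\alpha(s)-\alpha(s')|,\qquad
\Omega=\max_{t\le T}(\overline V_t-\underline V_t).$$
Each $V_t$ with $t\le T$ is $(\beta/2)$-Lipschitz in $\ell_1$. Times $t<\tau$ contribute at most $\tau$ to either maximum, so consider $\tau\le t\le T$.

Let $\alpha\in\Gamma_t$ be optimal at a strictly positive $b$, and let $\alpha'$ be its random continuation after $\tau$ steps. By (1),
$$\overline V_t\ge\alpha(s)\ge\mathbb E_s[e_s^{(\tau)}\alpha']\ge\mathbb E_s[b^{(\tau)}\alpha']-\rho\beta/2\ge\underline V_{t-\tau}-\rho\beta/2.$$
Hence $\beta\le\tau+\Omega+\rho\beta/2$.

Next choose $s$ with $V_t(e_s)=\overline V_t$, a minimizer $b$ of $V_{t-\tau}$, and $q=bP^u$ with $u<k$ and $q(s)\ge\eta$. Starting with $u$ random actions gives $V_t(q)\le V_{t+u}(b)\le\underline V_{t-\tau}+\tau+k$. From $q$, follow the policy optimal at $e_s$ for $\tau$ steps and then act optimally. This gives
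$$V_t(q)-\underline V_{t-\tau}\ge\eta\,\mathbb E_s\big[V_{t-\tau}(q^{(\tau)})-\underline V_{t-\tau}\big]
\ge\eta\big(\overline V_t-\tau-\rho\beta/2-\underline V_{t-\tau}\big).$$
Thus $\Omega\le(\tau+k)/\eta+\tau+\rho\beta/2$. Combining the two bounds yields $(1-\rho)\beta\le2\tau+(\tau+k)/\eta$, uniformly in $T$. ∎

## Appendix B. Proof of Theorem 1

**Construction of $G$.** Fix $M$ and $T$. By Lemma A.1, some deterministic $T$-step policy has every continuation value vector, with $t$ steps left, within $4B$ of $tJ^*(M)\mathbf 1$. Take the first such policy in a fixed enumeration, and start it from a fixed state.

Let $h_t$ be its continuation vector at time $t$, minus $(T-t)J^*(M)\mathbf 1$. Let $h_{t+1}^x$ be the corresponding vector after the next signal $x$. Define the bounded random array
$$\psi_t(s,a,o,s')=1\{S_t=s,A_t=a\}\big(r(o)+h_{t+1}^{\varphi(o)}(s')\big).$$
The policy's value recursion gives $\langle\psi_t,M\rangle=J^*(M)+h_t(S_t)$. If the next transition instead uses $M'$, then
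$$\mathbb E\big[r(O_{t+1})+h_{t+1}(S_{t+1})-h_t(S_t)\mid\text{full past}\big]=J^*(M)+\langle\psi_t,M'-M\rangle.\tag{6}$$
Put $G_T(M)=T^{-1}\sum_{t<T}\mathbb E_M\psi_t$. Let $G(M)$ be the lexicographically smallest limit point of this bounded sequence of Borel functions. Then $G$ is bounded and Borel.

**Proof of (2).** Let $\Delta=|M'-M|>0$ and fix an integer $L$. Let $\mathbb E^u$ refer to running the same policy under $M$ until time $u$ and under $M'$ afterwards. By Lemma A.1, the expected reward in the next $L$ steps is at most $LJ^*(M')+2B$. Summing (6) gives
$$LJ^*(M)+\sum_{t=u}^{u+L-1}\mathbb E^u\langle\psi_t,M'-M\rangle\le LJ^*(M')+10B.$$

Positive entries are bounded below on $\mathcal B$, so each switched transition contributes at most $C\Delta^2$ to the Kullback–Leibler divergence between the full trajectory laws. By Pinsker's inequality, $|\mathbb E^u\psi_t-\mathbb E_M\psi_t|\le C\sqrt L\,\Delta$ in the sum above.

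Average over $u=0,L,\ldots,(\lfloor T/L\rfloor-1)L$, and let $T\to\infty$ along a subsequence defining $G(M)$. We obtain
$$J^*(M')\ge J^*(M)+\langle G(M),M'-M\rangle-10B/L-C\sqrt L\,\Delta^2.$$
Taking $L=\lceil\Delta^{-4/3}\rceil$ proves (2). Exchanging $M$ and $M'$ gives the Lipschitz property.

**Proof of (3).** By (2), the left side of (3) is at most $C|M-M_0|^{4/3}$. For the other direction, take $M_i\to M_0$ and pass to a subsequence with $G(M_i)\to G_\infty$. Taking limits in (2) gives, for every $M'\in\mathcal B$,
$$J^*(M')\ge J^*(M_0)+\langle G_\infty,M'-M_0\rangle-C|M'-M_0|^{4/3}.\tag{7}$$
With $M'=M_i$, this bounds the left side of (3) below by
$$\langle G_\infty-G(M_i),M_i-M_0\rangle-C|M_i-M_0|^{4/3}=o(|M_i-M_0|).$$
Every sequence has such a subsequence, which proves (3). ∎

In a chart, (3) and Taylor's theorem give
$$J(\theta)-J(\theta_0)-g(\theta)^\top(\theta-\theta_0)=o(|\theta-\theta_0|).\tag{8}$$
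If $J$ is differentiable at the interior point $\theta_0$, then (7) forces every limit of $g(\theta)$ as $\theta\to\theta_0$ to equal $\nabla J(\theta_0)$.

## Appendix C. Proofs for Sections 4.1 and 5

We use a classical observation (Paz, 1971). The span of $\{M_w\mathbf 1:|w|=t\}$ increases with $t$ and stays constant once it stops growing. It therefore stabilizes by $t=k$. Applied to a direct sum, this shows that models with $k$ and $k'$ states are equivalent if $p_M=p_{M'}$ on words of length $k+k'$.

### C.1 Proof of Proposition 2

Within a given zero pattern, Assumptions 1 and 2 define an open set. The models satisfying them are therefore covered by countably many admissible semialgebraic sets $\mathcal B$. On each, the map $M\mapsto(p_M(w))_{|w|=2k}$ is rational.

We use three facts about semialgebraic sets and maps (van den Dries, 1998, Chapters 2, 3, 6 and 7).

- Images of semialgebraic sets are semialgebraic.
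- Every semialgebraic map has a semialgebraic right inverse on its image.
- The domain of a semialgebraic map has a finite partition into $C^3$ cells on which the map is $C^3$. The partition can respect any finite family of semialgebraic subsets. A coordinate projection maps each cell diffeomorphically onto an open subset of some $\mathbb R^d$.

Apply the third fact to a right inverse of the map above. Make the partition respect, for each $k'\le k$, the set of vectors realized by communicating $k'$-state models. Cover each resulting open subset of $\mathbb R^d$ by countably many cubes $D$, each with a larger cube $D^+$ inside that open set. Paz's observation turns agreement at length $2k$ into equivalence. ∎

### C.2 Proof of Proposition 3

We combine merging of opinions (Blackwell and Dubins, 1962) with an exterior-power argument used for quantum trajectories by Benoist et al. (2019).

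The kernel $\mathcal N$ of $\|\cdot\|_\circ$ is invariant under every $M_w$. By equivalence of norms on $E=\mathbb R^k/\mathcal N$,
$$\|z\|_\circ\le C\sum_{|w|=k}|zM_w\mathbf 1|.\tag{9}$$
Give $E$ a Euclidean norm. For probability vectors, $|b\wedge b'|\asymp\|b-b'\|_\circ$. Indeed, $b\wedge b'=b\wedge(b'-b)$, and contracting with $\mathbf 1$ recovers $b'-b$.

Let $\xi(w)$ be the square root of the operator norm of $\wedge^2M_w$ on $\wedge^2E$. Define
$$\Xi_t=\sup_{\pi\text{ exploring}}\sum_{|w|=t}\pi(w)\xi(w).$$
Continuations of exploring policies are exploring, so $\Xi_{t+u}\le\Xi_t\Xi_u$.

Write $p=p_M$, $p_s(w)=e_sM_w\mathbf 1$ and $d_s(w)=\|(e_s)_w-\mu_w\|_\circ\le2$. Terms with $p_s(w)=0$ are omitted below. The vectors $e_s\wedge e_{s'}$ span $\wedge^2E$, and $p_s\le p/\mu(s)$. Hence
$$\xi(w)^2\le C\sum_{s,s'}p_s(w)p_{s'}(w)\{d_s(w)+d_{s'}(w)\}\le Cp(w)\sum_sp_s(w)d_s(w).$$
By Cauchy–Schwarz, with $W_{\le t}$ the first $t$ transitions,
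$$\sum_{|w|=t}\pi(w)\xi(w)\le C\Big(\sum_s\mathbb E_s^\pi d_s(W_{\le t})\Big)^{1/2}.\tag{10}$$
In particular, $\sup_t\Xi_t\le C$.

The divergence between the recorded laws started from $e_s$ and from $\mu$ is at most $\log(1/\mu(s))$ at every length. Apply the chain rule in blocks of length $k$, then Pinsker's inequality, $\pi(w)\ge\kappa^k$ on each block, and (9). This gives $\sum_{i\ge0}\mathbb E_s^\pi d_s(W_{\le ik})^2\le C$.

For every exploring $\pi$ and integer $q\ge1$, some $i\le q$ therefore makes (10) at $t=ik$ at most $Cq^{-1/4}$. Extending from length $ik$ to $qk$ costs at most $\sup_t\Xi_t$. Thus $\Xi_{qk}\le Cq^{-1/4}$, and submultiplicativity gives $\Xi_t\le Ce^{-ct}$.

Finally, since $bM_w\mathbf 1\le Cp(w)$,
$$(bM_w\mathbf 1)\|b_w-\mu_w\|_\circ\le C|bM_w\wedge\mu M_w|^{1/2}\le C\xi(w).$$
Multiplying by $\pi(w)$ and summing proves the claim. ∎

### C.3 The Segment Likelihood

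**Lemma C.1 (Separation from arbitrary priors).** Let $M$ range over the cube $D^+$ of a $k$-state chart, and let $M'$ be a fixed communicating $k'$-state model. With $L=2(k+k')$, all priors $b,b'$ satisfy
$$\max_{|w|=k+k'}|p_M(w)-p_{M'}(w)|\le C\sum_{|w|=L}|bM_w\mathbf 1-b'M'_w\mathbf 1|.$$

*Proof.* The eigenvalue $1$ of $P$ is simple. Let $\chi$ be $\det(zI-P)/(z-1)$, normalized so that $\chi(1)=1$. Cayley–Hamilton gives $(P-I)\chi(P)=0$, and $\mu\chi(P)=\mu$. Hence $\chi(P)=\mathbf 1\mu$.

Define $\chi'$ in the same way for $P'$, and write $\chi\chi'=\sum_{j<k+k'}c_jz^j$. The coefficients are bounded by compactness, and
$$p_M(w)-p_{M'}(w)=\sum_jc_j\big(bP^jM_w\mathbf 1-b'(P')^jM'_w\mathbf 1\big).$$
Expand $P^j=|\mathcal A|^{-j}\sum_{|v|=j}M_v$, and likewise for $P'$. Extend shorter words to length $L$ by summing over outputs. ∎

Let $\mathbb P$ be the law of the recorded data. Define $\widetilde{\mathbb P}$ by one change: after each lead-in $W^-$, generate the rest of the segment from the belief $\mu_{W^-}$ instead of the posterior given the whole record. After a record of $\mathbb P$-probability zero, start the other pieces from $\mu$, and extend the behavior policy by uniform actions if necessary.

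Summing the expected discrepancies of these conditional laws and using Proposition 3 gives
$$\operatorname{TV}(\mathbb P,\widetilde{\mathbb P})\le Cne^{-c\ell}\to0.$$
It therefore suffices to prove Theorems 2 and 3 under $\widetilde{\mathbb P}$, which we use from now on.

Let $\mathcal F_i$ be the record before segment $i$. Write $f_i^0=f_i(\theta_0)$, $U_i=\nabla f_i(\theta_0)$ and $\Sigma_i=\mathbb E[U_iU_i^\top\mid\mathcal F_i]$, all in the target chart.

**Lemma C.2.** For large $n$, the following hold.

(a) In any fixed chart, $f_i$ is identically $-\infty$ or satisfies $|\nabla^qf_i|\le Cm^q$ on $D^+$ for $q=1,2,3$. It is finite in the target chart.

(b) In the target chart, $\mathbb E[e^{(f_i(\theta)-f_i^0)/2}\mid\mathcal F_i]\le e^{-cm|\theta-\theta_0|^2}$ on $D^+$. In each earlier chart, the same expectation is at most $e^{-cm}$ on $D$.

(c) $\mathbb E[U_i\mid\mathcal F_i]=0$, $\mathbb E[\nabla^2f_i(\theta_0)\mid\mathcal F_i]=-\Sigma_i$, and $cmI\preceq\Sigma_i\preceq CmI$.

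*Proof.* (a) The probability $p_\theta(w)$ is a sum of products of $|w|+1$ factors. Each factor is identically zero, or is positive with bounded logarithmic derivatives. Differentiation gives the bounds. Every generated segment has $p_{\theta_0}(W_i)>0$, since $\mu$ is strictly positive.

(b) Condition on an initial part of the segment that contains the lead-in and has positive probability under both models. The next $L$ transitions then have laws $\pi(w)b(M_\theta)_w\mathbf 1$ and $\pi(w)b'(M_{\theta_0})_w\mathbf 1$ for some $b,b'$, with $\pi(w)\ge\kappa^L$.

In the target chart, Lemma C.1 bounds their total variation distance below by $c|\theta-\theta_0|$, because $\theta$ consists of entries of $p_\theta$. In an earlier chart, the bound is $c$, by compactness and the absence of an equivalent model. Hellinger affinity is at most $1-\operatorname{TV}^2/2$. Iterate over $\lfloor(m-\ell)/L\rfloor$ blocks.

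(c) Given the lead-in, $e^{f_i(\theta)}$ times the behavior probabilities is a probability mass function with fixed support. Differentiating its total mass gives the two identities. The expectation in (b) therefore equals $1-(\theta-\theta_0)^\top\Sigma_i(\theta-\theta_0)/8+o(|\theta-\theta_0|^2)$, which gives the lower bound.

Every prior is at most $C\mu$, so the conditional law of the segment is at most $C$ times its law under $p_{\theta_0}$ with the same behavior policy. Under the latter law, each of the two gradients in $U_i$ is a conditional expectation of a complete-data score. Such a score is a sum of at most $m+1$ bounded martingale differences. This gives the upper bound. ∎

### C.4 Proof of Theorem 3

By Lemma C.2(a), any of our log-likelihoods changes by at most $C$ when $\theta$ moves by $1/n$. We may therefore bound its maximum using a grid of $O(n^d)$ points.

*Selection.* Let $\mathcal L_0$ be the batch-$0$ likelihood at $\theta_0$. Since $\mathbb E[Q/\mathcal L_0]\le1$, the target chart passes the test with probability at least $1-e^{-\sqrt{n_0}}$.

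For each $\epsilon>0$, a fixed rational point close to $\theta_0$ gives $Q\ge c_\epsilon e^{-\epsilon n_0}\mathcal L_0$. For each of the finitely many earlier charts, Lemma C.2(b), Markov's inequality and the grid give $\max_D\mathcal L\le e^{-cn_0}\mathcal L_0$ with probability tending to one. Taking $\epsilon<c$ rejects them all.

*Rates.* In the target chart, a given $\theta$ has likelihood at least $e^{-C}$ times that of $\theta_0$ with probability at most $C\exp(-cj^*n_0|\theta-\theta_0|^2)$. A union bound over the grid and over $j$ gives
$$\max_j|\delta_j|\le C\sqrt{\log n/n_0}\le Cn^{-1/2}\log n$$
with probability tending to one.

Write $n^{o(1)}$ for a fixed power of $\log n$. By Lemma C.2 and Azuma's inequality, with probability tending to one every batch satisfies
$$\Big|\sum_i(U_iU_i^\top-\Sigma_i)\Big|+\Big|\sum_i\big(\nabla^2f_i(\theta_0)+\Sigma_i\big)\Big|\le n^{1/2+o(1)}.\tag{11}$$
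On these events the pilots are interior points. By (11) and the third-derivative bound, the Hessian of the pilot log-likelihood is at most $-cj^*n_0I$ between $\theta_0$ and $\widehat\theta_j$. The score equation then gives
$$|\delta_j|\le\frac C{j^*n_0}\Big|\sum_{i\in\text{batches }0,\ldots,j^*-1}U_i\Big|.$$
The right side has expectation at most $C(j^*n_0)^{-1/2}$. Summing over all $j$, and then over powers of two, proves (5). ∎

## Appendix D. Proof of Theorem 2

Work on the event where (11) and the first conclusion of Theorem 3 hold. Let $\overline U_j$ and $\overline I_j$ be $n_0^{-1}$ times the sums of $U_i$ and $\Sigma_i$ over batch $j$. Taylor's theorem gives, uniformly in $j$,
$$\widehat I_j=\overline I_j+O(n^{-1/2+o(1)}),\qquad
\widehat U_j=\overline U_j-\widehat I_j\delta_j+O(n^{-1+o(1)}).\tag{12}$$
In particular, $cI\preceq\widehat I_j\preceq CI$.

**The weights.** For large $n$, (4) gives $|\lambda_{j+1}|\le(1-c\gamma)|\lambda_j|+C\gamma$. Hence $|\lambda_j|\le C$ and $\sigma_0^2\le v_j\le C$. Since $\omega_{j+1}^2$ is a convex combination of $\omega_j^2$ and $1/v_j$, we have $c\le\omega_j\le C$. This bounds $\widehat\sigma$. Also, $\omega_{j+1}^2-\omega_j^2=\gamma^2(1-v_j\omega_{j+1}^2)$, so
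$$|\omega_{j+1}-\omega_j|\le C\gamma^2,\qquad
\sum_j\omega_j^2v_j=K+O(\gamma^{-2}+K\gamma^2)=K+O(\sqrt K).\tag{13}$$

**Decomposition.** Since $Kn_0/n\to1$, it suffices to study $\sqrt{n_0/K}\sum_j\omega_j(Y_j-J^*)$. Let $Z_j$ be $\lambda_j^\top\overline U_j$ plus the auxiliary noise term of $Y_j$. By (12),
$$Y_j-J^*=Z_j+\big\{J(\widehat\theta_j)-J^*-g_j^\top\delta_j\big\}+(g_j-\widehat I_j\lambda_j)^\top\delta_j+O(n^{-1+o(1)}).$$
The last term contributes $o(1)$. By (8), the term in braces is $o(1)|\delta_j|$ uniformly in $j$, so it contributes $o_p(1)$ by (5).

For the third term, (4) gives $g_j-\widehat I_j\lambda_j=(\lambda_{j+1}-\lambda_j)/\gamma$. The pilot changes only at powers of two. Summation by parts, (13) and (5) yield
$$\Big|\sum_j\omega_j(g_j-\widehat I_j\lambda_j)^\top\delta_j\Big|
\le\frac C\gamma\Big(\sum_{j=j^*}|\delta_j|+\gamma^2\sum_j|\delta_j|\Big)=O_p(K^{1/4}n_0^{-1/2}).$$
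Its contribution is $O_p(K^{-1/4})$.

**The martingale.** Both $\omega_j$ and $\lambda_j$ are known before batch $j$. Set all increments to zero if the selected chart is wrong, or once these weights leave the deterministic bounds above. This predictable change has no effect with probability tending to one. Reveal $\zeta_j$ at the end of batch $j$.

Then $\sqrt{n_0/K}\sum_j\omega_jZ_j$ is a sum of martingale differences of two types:
$$\frac{\omega_j\lambda_j^\top U_i}{\sqrt{Kn_0}}\qquad\text{and}\qquad
\frac{\omega_j(v_j-\lambda_j^\top\widehat I_j\lambda_j)^{1/2}\zeta_j}{\sqrt K}.$$
The first is bounded by $Cm/\sqrt n$ and the second by $C|\zeta_j|/\sqrt K$, so the conditional Lindeberg condition holds. By (12) and (13), the conditional variances sum to
$$\frac1K\sum_j\omega_j^2\big(\lambda_j^\top\overline I_j\lambda_j+v_j-\lambda_j^\top\widehat I_j\lambda_j\big)\xrightarrow{p}1.$$
These two conditions imply convergence to $N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1, where nesting is unnecessary for a constant limit). This proves (i).

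For (ii), the last statement of Appendix B gives $\max_j|g_j-\nabla J(\theta_0)|=o_p(1)$. Put $\lambda^*=I_n^{-1}\nabla J(\theta_0)$ and $v=\max\{\lambda^{*\top}I_n\lambda^*,\sigma_0^2\}$. Recursion (4) gives $|\lambda_j-\lambda^*|\le Ce^{-c\gamma j}+o_p(1)$ uniformly in $j$. Hence $v_j=v+o_p(1)$ uniformly for $j\ge K^{1/2}$.

Each update of $\omega_j^2$ puts weight at least $c\gamma^2$ on $1/v_j$. Therefore $\omega_j^2=1/v+o_p(1)$ uniformly for $j\ge K^{3/4}$, and $\widehat\sigma^2=v+o_p(1)$. ∎

## Appendix E. Proof of Proposition 4

The construction uses repeated rounds, a device familiar from probabilistic automata (Gimbert and Oualhadj, 2010). The states are $0,1,2,3$, *win* and *lose*. The output is the new state, the reward is one exactly in *win*, and $\varphi$ is constant. There are four actions.

- Action $a$ retains states $1,2,3$ with probabilities $\theta,\theta^2,1$, and otherwise moves them to $0$.
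- Action $b$ does the same with probabilities $1/2,1,1/4$.
- Action $c$ moves $0$ to $1,2,3$ with probabilities $6/16,9/16,1/16$. It moves $1$ to *win* and $2,3$ to *lose*.
- Action $z$ moves every state to $0$.

All other transitions are self-loops. Assumption 1 holds.

The controller sees no signal, so it suffices to consider fixed action sequences. Suppose that $i$ copies of $a$, $j$ copies of $b$ and no reset separate two consecutive uses of $c$. Of the mass absorbed at the second $c$, the fraction entering *win* is
$$\frac{6\theta^i2^{-j}}{(3\theta^i+2^{-j})^2}=\frac{2x}{(1+x)^2},\qquad x=3\theta^i2^j.$$
Starting from $0$, the probability of *win* never exceeds the supremum of these fractions. Repeating one round attains its fraction in the limit. Thus $J^*(\theta)$ is the supremum over $i,j\ge0$.

If $\log_2\theta$ is irrational, then $x$ can approach $1$ and $J^*=1/2$. If it is rational, then $x$ stays bounded away from $1$ because $\log_23$ is irrational, and $J^*<1/2$.

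We finish with a category argument, in the spirit of Dembo and Peres (1994). Suppose an estimator has error $O_p(a_n)$ at every $\theta$. The sets
$$F_q=\{\theta:\ \mathbb P_\theta(|\widehat J_n-1/2|\le qa_n)\ge2/3\text{ for all }n\ge q\}$$
are closed in $(0,1)$, since each probability is continuous in $\theta$. They cover all but countably many points, so by Baire's theorem one of them contains an interval. That interval contains a point with rational $\log_2\theta$. There $J^*<1/2$, so membership in $F_q$ contradicts consistency. ∎
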